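# Feedforward Neural Networks Can Oscillate Infinitely Often and Still Have Finite Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks whose gates are definable in an o-minimal structure have finite sample complexity, whereas a single sine neuron does not. We locate the boundary for gates $\sin h(t)$ whose phase $h$ is definable in $\mathbb R_{\mathrm{an},\exp}$. Placed after $k$ nested exponentials, such as $k$ sigmoid layers, such a gate keeps the VC dimension of every fixed architecture finite if and only if
$$h(t)=c\log^{(k+1)}t+O(\log^{(k+2)}t),$$
where $\log^{(j)}$ is the $j$-fold logarithm. It preserves learnability under every fixed input distribution if and only if $h(t)=O(\log^{(k+1)}t)$. Thus $\sin\log t$ gives PAC learnable networks, the slower $\sin\sqrt{\log t}$ does not, and $\sin\log\log t$ tolerates one preceding sigmoid layer but not two. Our positive results allow unbounded weights, logarithms, real powers and incommensurable frequencies. Together these gates define the integers, so no o-minimal or NIP structure contains them.

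## 1 Introduction

Kratsios, Cousins, Sáez de Ocáriz Borde, Kim and Brugiapaglia [9] show that a fixed feedforward network has finite sample complexity whenever its gates are definable in one o-minimal structure. They explain this by the bounded oscillation of definable functions. Accordingly, their catalogue of layers admits sinusoids only on bounded domains.

Some restriction is needed, because $x\mapsto\sin(\theta x)$ has infinite VC dimension. However, o-minimality excludes every function that changes sign infinitely often, however slowly it does so. This leaves a question.

> *How fast may a gate oscillate before finite sample complexity is lost?*

We answer it exactly for periodic functions of a definable phase, both for distribution-free learning (Theorem 3.1) and for learning under a fixed distribution (Theorem 3.2). For multilayer perceptrons (MLPs), we obtain necessary and sufficient conditions on each individual architecture (Corollary 4.1).

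**Takeaways.** Slower oscillation is not always safer. In the absence of exponentials, the phases $\log t$ and $\log\log t$ are harmless, while every definable phase whose order of growth lies strictly between them gives infinite VC dimension.

Finite sample complexity also distinguishes between standard layers once an oscillating gate is present. Any number of ReLU, pooling and normalization layers may precede that gate at no cost. Each preceding sigmoid layer costs exactly one logarithm.

## 2 Background and Preliminaries

A structure is NIP when all its definable families have finite VC dimension. O-minimal structures are NIP [10], which underlies the finiteness theorems of [9, 12]. Polynomial bounds for Pfaffian gates appear in [8]. In the other direction, gates containing a global sinusoid can give fixed networks of infinite VC dimension [15], and even fixed universal approximators [16].

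The closest positive result is due to Günaydın and Hieronymi [6, Section 6]. They prove that a polynomially bounded o-minimal structure with rational exponents remains NIP when $2^{\mathbb Z}$ is added. This covers one log-periodic frequency, in networks without global logarithms, irrational powers or exponentials. A recent preprint determines which enrichments of that cyclic group preserve NIP, again over a base with rational exponents [17, Corollary 6.16]. Two incommensurable cyclic groups, however, already define $\mathbb Z$ over the real field [7]. So do the gates $\log t$ and $\sin\log t$, since
$$\mathbb Z=\{\pi^{-1}\log t:\ t>0,\ \sin\log t=0\}.$$

We therefore study the functions that networks compute, without passing to the structure that their gates generate. From [6] we borrow the method of applying the valuation inequality along an enlarged indiscernible sequence. From [5] we borrow the valuation analysis of exponential extensions. Our contribution is the pair of exact thresholds, together with the finiteness theorems beyond NIP structures.

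### 2.1 Notation and Terminology

We write $g^{(j)}$ for the $j$-fold iterate of $g$, and $\{s\}$ for the fractional part of $s$. We set $\ell(t)=\log(1+|t|)$. Definability always allows real parameters. The structure $\mathbb R_{\mathrm{an}}$ is the real field with all restricted analytic functions, and $\mathbb R_{\mathrm{an},\exp}$ is its expansion by the global exponential.

The classifiers of $f:\mathbb R^n\times\mathbb R^P\to\mathbb R$ are the maps $x\mapsto I(f(x,\theta)>0)$, for $\theta\in\mathbb R^P$. The VC dimension and learnability of $f$ refer to this class. Appendix A states the external results that we use.

### 2.2 Networks with Oscillating Gates

A *network* is a finite directed acyclic graph with an output node. Its sources carry the coordinates of $x$ and $\theta$. Every other node applies a real-valued gate to its parents. Parameters are unbounded and may be shared.

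**Definition 2.1 (Definable Gates and Exponential Depth).** A *basic gate* is a function $\mathbb R^m\to\mathbb R$ definable in $\mathbb R_{\mathrm{an}}$. The *definable gates* are the basic gates, $\exp$, $\log|t|$, and $|t|^\kappa$ for fixed $\kappa\in\mathbb R$. The last two take the value $0$ at $0$. The *exponential depth* of a node is the largest number of $\exp$ gates on a directed path ending at that node.

By Fact A.1, networks of definable gates compute all functions definable in $\mathbb R_{\mathrm{an},\exp}$.

**Definition 2.2 (Chirps).** A *phase* is a continuous function $h:[0,\infty)\to\mathbb R$ definable in $\mathbb R_{\mathrm{an},\exp}$. A *waveform* is a periodic function $\psi:\mathbb R\to\mathbb R$ that is definable in $\mathbb R_{\mathrm{an}}$ on bounded intervals and is not almost everywhere constant.

A *chirp* is a subnetwork that reads one earlier node $z$, computes $h(|z|)$ with definable gates, and applies $\psi$. Its *level* is the exponential depth of $z$. Any exponentials used to compute $h$ count toward the depth of later nodes. A *chirp network* is a network of definable gates and chirps. Different chirps may have different phases and waveforms.

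Sines, square waves and sawtooth waves are waveforms. Every waveform is piecewise continuous, so we may fix $c_\psi\in\mathbb R$ such that $\psi>c_\psi$ on some interval and $\psi<c_\psi$ on another.

The two conditions on a phase, as $t\to\infty$, are
$$h(t)=c\log^{(k+1)}t+O(\log^{(k+2)}t)\quad\text{for some }c\in\mathbb R,\tag{$A_k$}$$
$$h(t)=O(\log^{(k+1)}t).\tag{$B_k$}$$
They form a chain: $(A_{k+1})\Rightarrow(B_{k+1})\Rightarrow(A_k)\Rightarrow(B_k)$.

**The Key Insight: Separating Inputs from Parameters.** Suppose that the argument of $\psi$ is $\alpha(x)+\beta(\theta)$ plus a bounded definable remainder. Reduce $\alpha$ and $\beta$ modulo the period, and regard the results as a new input coordinate and a new parameter. Then $\psi$ is evaluated only on a bounded interval, where it is definable. Condition $(A_k)$ produces this separation along the sequences that could witness infinite VC dimension.

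## 3 Main Statistical Guarantees

Both negative results use the one-parameter network
$$f_k(x,\theta)=\psi\big(h(\exp^{(k)}|\theta x|)\big)-c_\psi,\tag{3.1}$$
which contains a single chirp, of level $k\ge0$.

**Theorem 3.1 (The Oscillation Threshold: Distribution-Free Case).**

1. *Let $f$ be a chirp network in which, for every $k$, the phase of each chirp of level $k$ satisfies $(A_k)$. Then $f$ has finite VC dimension.*
2. *If a phase $h$ fails $(A_k)$, then $f_k$ has infinite VC dimension, for every waveform $\psi$.*

Under (1), Fact A.5 gives a constant $K$, depending only on the network, such that
$$N\ge C\,\frac{K+\log(1/\delta)}{\varepsilon^2}$$
samples suffice for uniform convergence to accuracy $\varepsilon$ with probability $1-\delta$, under every distribution. The same holds for regression with a $[0,1]$-valued loss $\mathcal L$ definable in $\mathbb R_{\mathrm{an},\exp}$. Indeed, $((x,y,r),\theta)\mapsto\mathcal L(f(x,\theta),y)-r$ is again a network as in (1), so the loss class has finite pseudo-dimension. Networks without chirps recover the $\mathbb R_{\mathrm{an},\exp}$ case of [9, Theorems 3.1 and 3.2].

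**Theorem 3.2 (The Oscillation Threshold: Fixed-Distribution Case).**

1. *Let $f$ be a chirp network in which, for every $k$, the phase of each chirp of level $k$ satisfies $(B_k)$. Then every sequence of classifiers of $f$ has a subsequence converging at every point of $\mathbb R^n$. Consequently, $f$ has finite sample complexity under every fixed Borel input distribution.*
2. *If a phase $h$ fails $(B_k)$, then $f_k$ is not learnable under the uniform distribution on $[1,2]$, for any waveform $\psi$.*

**Intuition of Proofs: What Each Logarithm Does.** Infinite VC dimension is witnessed by an indiscernible sequence of inputs on which one classifier alternates. Follow a node of exponential depth $k$ along this sequence, ignoring bounded errors. Each of the first $k$ logarithms removes one layer of exponentials. The next logarithm gives a sum of an input term and a constant. One further logarithm leaves just one such term.

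Linear functions preserve the separated sum, while arbitrary Lipschitz functions may be applied to a single term. These are the two summands in $(A_k)$. Any other phase has enough curvature to simulate $\psi(\theta x)$ on arbitrarily large ranges.

**Scope and Limitations.** We give no upper bound on $K$ and no training algorithm. The phases are fixed: a trainable frequency, as in $\sin(\theta\log x)$, gives infinite VC dimension. Gates outside $\mathbb R_{\mathrm{an},\exp}$, other than chirps, are not treated. The negative results exhibit a failing architecture, since an arbitrary network might ignore its chirps.

## 4 From Theory to Practice: Which Architectures May Oscillate

### 4.1 Neural-Network Building Blocks

Affine and convolutional layers, ReLU, pooling, normalization, hard routing, embeddings and bounded Fourier encodings use only basic gates. Sigmoid, tanh, softplus, Swish and softmax attention each add at most one to the exponential depth.

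The real and imaginary parts of a fixed complex power $|t|^{\kappa+i\omega}$ need no exponential. They are obtained from real powers and chirps with phase $\omega\log\max(t,1)$, applied to $t$ or $1/t$. The radix-$b$ mantissa $b^{\{\log_b|t|\}}$ is obtained in the same way.

By Theorem 3.1, every network of basic gates, logarithms, fixed complex powers and mantissas therefore has finite VC dimension. Any finite collection of exponents and radices is allowed.

### 4.2 Feedforward Architectures

**Corollary 4.1 (An Exact Criterion for MLPs).** *Let $h$ be a phase. Consider an MLP, of any positive widths, with $k$ sigmoid layers, then one layer with activation $\sin h(|\cdot|)$, and then an affine readout. It has finite VC dimension if and only if $(A_k)$ holds. It is learnable under every fixed input distribution if and only if $(B_k)$ holds.*

In the table, "PAC" means distribution-free learnability. "Fixed" means learnability under every fixed distribution despite infinite VC dimension. "No" means failure under a uniform distribution.

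| $h(t)$ for large $t$ | $k=0$ | $k=1$ | $k=2$ |
|---|---|---|---|
| $t$ or $(\log t)^2$ | No | No | No |
| $\log t$ | PAC | No | No |
| $\sqrt{\log t}$ or $(\log\log t)^2$ | Fixed | No | No |
| $\log\log t$ | PAC | PAC | No |
| $\sqrt{\log\log t}$ | PAC | Fixed | No |
| $\log\log\log t$ | PAC | PAC | PAC |

Theorem 3.1 also permits chirps to alternate with exponentials. For example, a fixed-length softmax transformer with $L$ blocks has finite VC dimension if its feedforward activation is $\sin\ell^{(L+1)}$, because all its chirps have level at most $L$.

The VC dimensions in Theorem 3.1 can be very large.

**Proposition 4.2 (Finite but Exponential Sample Complexity).** *For every $L\ge1$, some network covered by Theorem 3.1(1) has one parameter, $O(L)$ gates from a fixed finite dictionary, and VC dimension at least $2^L$. For every $m\ge1$, it realizes at least $(m+1)^{2^L}$ labelings of some $m2^L$ points.*

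By comparison, a one-parameter o-minimal network realizes only $O(N)$ labelings of $N$ points [9, Appendix B.2]. A fixed Pfaffian dictionary gives VC dimension polynomial in the network size [8].

## 5 Conclusion

Finite sample complexity does not require bounded oscillation. For periodic gates with definable phases, it is governed by the growth of the phase and by the number of nested exponentials that precede the gate. Conditions $(A_k)$ and $(B_k)$ divide these gates into three statistical regimes, and all three occur at every level.

### 5.1 Future Work

**Quantitative bounds.** Is the exponential growth in Proposition 4.2 the worst possible for arithmetic gates and finitely many complex powers?

**Slower phases.** Our classification does not address unbounded phases that grow more slowly than every iterated logarithm. Which of them may be used at all levels simultaneously?

## Appendix A: Additional Background

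**Fact A.1 ([3, 5]).** The structure $\mathbb R_{\mathrm{an}}$ is o-minimal and polynomially bounded, with field of exponents $\mathbb Q$. The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal. With a symbol for $\log$, it eliminates quantifiers, and its definable functions are piecewise given by terms.

We use two standard consequences of o-minimality. A definable function of one variable is eventually $C^3$ and monotone, and so has a limit in $[-\infty,\infty]$. In an elementary extension of an o-minimal field, a subset closed under the definable functions is an elementary substructure.

Let $\mathbb R_{\mathrm{all}}$ be the structure naming every real function and relation. A sequence of tuples in an elementary extension is *indiscernible* if its increasing subsequences of any given finite length all satisfy the same formulas.

**Fact A.2 (Alternation; [14, Lemma 2.7] and [10]).** A real relation $\varphi(x,\theta)$ has infinite VC dimension if and only if some $M\succeq\mathbb R_{\mathrm{all}}$ contains an indiscernible sequence $(a_i)_{i\in\mathbb N}$ and a tuple $\theta$ such that $\varphi(a_i,\theta)$ holds exactly for even $i$. Relations definable in an o-minimal structure have finite VC dimension, for any partition of their variables.

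For a real closed field $K$, let $\Gamma(K)$ be the multiplicative group $K^{>0}$ modulo the elements that lie in $[1/C,C]$ for some positive integer $C$. It is a $\mathbb Q$-vector space.

**Fact A.3 (Valuation Inequality; [4], in the form of [6, Fact 6.1]).** Let $\mathcal S$ be a polynomially bounded o-minimal expansion of the real field with field of exponents $\mathbb Q$. Let $K\preceq K'$ be models of its theory, where $K'$ is the definable closure of $K$ and $p$ further elements. Then $\dim_{\mathbb Q}\Gamma(K')/\Gamma(K)\le p$.

**Fact A.4 (Rosenthal [13]).** Every sequence of subsets of a set has a subsequence that either converges pointwise or is independent. Independence means that any finitely many terms realize all membership patterns.

**Fact A.5 (Learning Theory; [1, 2, 11]).** For Borel-parametrized classes, distribution-free learnability is equivalent to finite VC dimension. A $[0,1]$-valued class whose subgraphs have VC dimension $K$ satisfies uniform convergence with $O((K+\log(1/\delta))/\varepsilon^2)$ samples. A class of classifiers is learnable under a fixed input distribution $\mu$ if and only if it is totally bounded in $L^1(\mu)$.

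## Appendix B: Proofs

Multiplying a phase by a nonzero constant affects neither $(A_k)$ nor $(B_k)$. In proving the two theorems, we may therefore assume that all waveforms have period $1$.

### B.1 Non-Oscillating Germs

Fix a chirp network $f$. Let $\mathcal S$ be the real field expanded by the basic gates of $f$ and by the restrictions to $[0,1]$ of $\exp$ and of the waveforms of $f$. This is a reduct of $\mathbb R_{\mathrm{an}}$ in a finite language, so Fact A.3 applies to it. It defines $\exp$ and the waveforms on every bounded interval. It also defines $\log t$ and $t^\kappa$ on every interval $[1/C,C]$. Put $\mathcal S_{\exp}=(\mathcal S,\exp)$.

Let $M\succeq\mathbb R_{\mathrm{all}}$. A *germ* is a sequence $(z_i)$ in $M$, indexed by a given infinite subset of $\mathbb N$ and considered up to eventual equality. Every real function acts termwise on germs. A germ is *bounded* if $|z_i|\le C$ eventually, for some real $C$. We write $z\approx w$ when $z-w$ is bounded.

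Call $\Phi:\mathbb R\to\mathbb R$ *coarsely Lipschitz* if $|\Phi(s)-\Phi(s')|\le C(1+|s-s'|)$ for some $C$. Such functions, which include $\ell$, preserve $\approx$.

**Lemma B.1 (Normal Forms of Phases).** *Under $(A_k)$, we have $h=c\,\ell^{(k+1)}+\Phi\circ\ell^{(k+2)}$ on $[0,\infty)$. Under $(B_k)$, we have $h=\Phi\circ\ell^{(k+1)}$. In each case $\Phi$ can be chosen coarsely Lipschitz.*

*Proof.* Each $\ell^{(j)}$ is a definable homeomorphism of $[0,\infty)$, and $\ell^{(j)}(t)-\log^{(j)}t\to0$. Each identity therefore determines a continuous definable $\Phi$ on $[0,\infty)$, with $\Phi(s)=O(s)$ at infinity. The derivative $\Phi'$ has a limit, which must be finite. Hence $\Phi$ is Lipschitz outside a compact interval and bounded on that interval. Extend it evenly to $\mathbb R$. ∎

A set $Y$ of germs is *non-oscillating* if every $\mathcal S_{\exp}$-definable relation among finitely many of its members is eventually true or eventually false. The closure $\mathcal H$ of $Y$ under $\mathcal S_{\exp}$-definable functions is then non-oscillating too.

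Choose a nonprincipal ultrafilter on the index set. Then $\mathcal H$ embeds in the corresponding ultrapower of $M$, and a definable relation holds there exactly when it holds eventually. For $Z\subseteq\mathcal H$, let $\langle Z\rangle$ be the closure of $\mathbb R\cup Z$ under $\mathcal S$-definable functions. These closures are elementary $\mathcal S$-substructures of the ultrapower, so Fact A.3 applies to them. Two positive germs have the same class in $\Gamma$ exactly when their logarithms differ by a bounded germ.

Given a non-oscillating set $Y$, define subfields of $\mathcal H$ by
$$K_0=\langle Y\rangle,\qquad K_{d+1}=\langle K_d\cup\exp K_d\rangle.$$
We call a field *closed* if it is closed under $\log|\cdot|$ and the power gates of $f$. The next argument follows [5].

**Lemma B.2 (One Logarithm Removes One Exponential).** *Suppose that $K_0$ is closed. Then every $K_d$ is closed, and every positive $z\in K_{d+1}$ satisfies $\log z\approx w$ for some $w\in K_d$. Consequently, for every $z\in K_k$ there is $w\in K_0$ with $\ell^{(k)}(z)\approx w$.*

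*Proof.* Assume that $K_d$ is closed, and let $z\in K_{d+1}$ be positive. Choose $u_1,\dots,u_r\in K_d$, with $r$ minimal, such that
$$z\in\langle K_d,e^{u_1},\dots,e^{u_r}\rangle.$$

The classes of the $e^{u_j}$ are linearly independent modulo $\Gamma(K_d)$. Otherwise, after renumbering, there would be rationals $\lambda_j$ and a positive $g\in K_d$ for which
$$\rho=u_r+\sum_{j<r}\lambda_ju_j-\log g$$
is bounded. Since $\rho\in K_d$, boundedness gives $e^\rho\in K_d$. The identity $e^{u_r}=e^\rho g\prod_{j<r}(e^{u_j})^{-\lambda_j}$ then contradicts minimality.

By Fact A.3, these $r$ classes span the quotient. Thus $\log z\approx w:=\sum_j\lambda_ju_j+\log g$ for some rationals $\lambda_j$ and some positive $g\in K_d$. In particular, $w\in K_d$.

The germ $q=ze^{-w}\in K_{d+1}$ lies in some $[1/C,C]$. Hence $\log z=w+\log q$ and $z^\kappa=e^{\kappa w}q^\kappa$ belong to $K_{d+1}$. Every element of $K_{d+1}$ is eventually zero or eventually nonzero, so $K_{d+1}$ is closed.

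For the final assertion, apply this result to $1+|z|$ and iterate, using that $\ell$ preserves $\approx$. ∎

Call $\eta\in K_0$ *reducible* if $\eta-\eta'$ takes values in the integers of $M$ for some bounded $\eta'\in K_0$.

**Lemma B.3 (Propagation Through the Network).** *Suppose that:*

- *(a) $K_0$ is closed;*
- *(b) for each chirp of $f$, with phase $h$ and level $k$, and for each $z\in K_k$, there is a reducible $\eta$ with $h(|z|)\approx\eta$.*

*If the sources of $f$ carry germs in $K_0$, then every node of exponential depth $d$ carries a germ in $K_d$. In particular, the output has eventually constant sign.*

*Proof.* Induct along the graph. Basic gates preserve $K_d$, and $\exp$ maps $K_d$ into $K_{d+1}$. Lemma B.2 handles logarithms and powers.

At the last node of a chirp, the induction gives $z\in K_k$ and $h(|z|)\in K_d$, where $d$ is the exponential depth of that node. With $\eta$ from (b) and its reduction $\eta'$, periodicity gives
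$$\psi(h(|z|))=\psi\big(h(|z|)-\eta+\eta'\big).$$
The argument on the right is a bounded element of $K_d$. Since $\psi$ is $\mathcal S$-definable on bounded intervals, the value lies in $K_d$. ∎

### B.2 Proof of Theorem 3.1(1)

Suppose that $f$ has infinite VC dimension. Fact A.2 provides $M$, an indiscernible sequence $(a_i)$, and $\theta$, such that $f(a_i,\theta)>0$ exactly for even $i$.

Let $\mathcal C$ be the set of constant germs with values in $M$. Let $\mathcal X$ be the set of germs
$$\alpha_i=g(a_0,\dots,a_r;\,a_{i-r},\dots,a_{i+r}),\tag{B.1}$$
where $r\in\mathbb N$ and $g$ is an arbitrary real function. Each of $\mathcal C$ and $\mathcal X$ is closed under all real functions. The set $\mathcal X$ is also closed under shifts of the index.

**Step 1: Definable relations stabilize.** Let $\alpha$ be a tuple from $\mathcal X$, written with a common $r$. Let $\beta$ be a tuple from $\mathcal C$. Call $i_0<\dots<i_p$ *spread* if $i_0$ and all consecutive gaps exceed $2r$. We claim:

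> For each $\mathcal S_{\exp}$-definable $\varphi$, the truth value of $\varphi(\alpha_{i_0},\dots,\alpha_{i_p},\beta)$ is the same for all spread tuples with $i_0$ sufficiently large.

Otherwise, we could choose successive spread tuples on which the truth value alternates, each starting more than $2r$ after the previous one ends. The resulting tuples $(\alpha_{i_0},\dots,\alpha_{i_p})$ arise by applying one function to $a_0,\dots,a_r$ and to successive disjoint blocks of $(a_i)$. They therefore form an indiscernible sequence. This contradicts Fact A.2, since $\mathcal S_{\exp}$ is o-minimal.

The case $p=0$ shows that $Y=\mathcal X\cup\mathcal C$ is non-oscillating. Form the fields $K_d$ from this set.

**Step 2: A logarithm separates.** *For every positive $z\in K_0$, there are $\alpha'\in\mathcal X$ and $\beta'\in\mathcal C$ with $\log z\approx\alpha'+\beta'$.*

Write $z_i=F(\alpha_i,\beta)$, where $F$ is $\mathcal S$-definable and $\beta$ has length $p$. Put $s=2r+1$. For $0\le j\le p$, let $\alpha^j$ and $z^j$ be the germs $(\alpha_{i+js})_i$ and $(z_{i+js})_i$. Set $K=\langle\alpha^0,\dots,\alpha^p\rangle$.

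The $p+1$ positive germs $z^j$ lie in $\langle K,\beta\rangle$. By Fact A.3, their classes are dependent modulo $\Gamma(K)$. Normalize the last nonzero coefficient of a dependence to be $1$. We obtain $m\le p$, rationals $\lambda_j$, a real $C$, and an $\mathcal S$-definable function $G$ such that
$$\Big|\log z_{i_m}+\sum_{j<m}\lambda_j\log z_{i_j}-\log G(\alpha_{i_0},\dots,\alpha_{i_p})\Big|\le C\tag{B.2}$$
whenever $i_j=i+js$ and $i$ is large. We include positivity of the arguments of the logarithms in this statement.

Relation (B.2) is $\mathcal S_{\exp}$-definable in $(\alpha_{i_0},\dots,\alpha_{i_p},\beta)$. By Step 1, it holds for every spread tuple with $i_0$ large. Fix large spread indices $i_0,\dots,i_{m-1}$, and take $i_j=i+(j-m)s$ for $j\ge m$. As $i$ varies, the sum in (B.2) is constant, while the last term has the form (B.1) with a larger $r$. This proves Step 2.

In particular, $q=ze^{-\alpha'}e^{-\beta'}\in K_0$ lies in some $[1/C,C]$. The identities
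$$\log z=\alpha'+\beta'+\log q,\qquad z^\kappa=e^{\kappa\alpha'}e^{\kappa\beta'}q^\kappa$$
show that $K_0$ is closed. This is hypothesis (a) of Lemma B.3.

**Step 3: A second logarithm leaves one term.** *If $y=\alpha+\beta$, with $\alpha\in\mathcal X$ and $\beta\in\mathcal C$, then $\ell(y)\approx\gamma$ for some $\gamma\in\mathcal X\cup\mathcal C$.*

We use the familiar trichotomy for indiscernible sequences in valued fields. Put $s=2r+1$. By Step 1, one of the following holds for all large spread pairs $i<j$.

- We have $|y_j|>2|y_i|$. Then $|y_i|$ is eventually within a factor $2$ of $|y_i-y_{i-s}|=|\alpha_i-\alpha_{i-s}|$, a germ in $\mathcal X$.
- We have $|y_i|>2|y_j|$. Then $|y_i|$ is eventually within a factor $2$ of $|\alpha_i-\alpha_{i+s}|$, also a germ in $\mathcal X$.
- Neither inequality holds. Then $|y_j|$ is eventually within a factor $2$ of the constant $|y_{i_0}|$, for a fixed large $i_0$.

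Changing the argument of $\ell$ by a factor of at most $2$ changes its value by at most $\log2$. This proves Step 3.

**Step 4: The phases are reducible up to bounded error.** Let $z\in K_k$, and let $h$ satisfy $(A_k)$. Lemma B.2 gives $\ell^{(k)}(z)\approx w\in K_0$. Apply Step 2 to $1+|w|$, and then apply Step 3. This gives
$$\ell^{(k+1)}(z)\approx\alpha+\beta,\qquad\ell^{(k+2)}(z)\approx\gamma,$$
with $\alpha\in\mathcal X$, $\beta\in\mathcal C$ and $\gamma\in\mathcal X\cup\mathcal C$. By Lemma B.1,
$$h(|z|)\approx c\alpha+c\beta+\Phi(\gamma)=\alpha''+\beta''$$
for some $\alpha''\in\mathcal X$ and $\beta''\in\mathcal C$. This sum is reducible, because $\{\alpha''\}+\{\beta''\}$ is a bounded element of $K_0$. Thus hypothesis (b) holds.

The coordinates of $(a_i)$ lie in $\mathcal X$, and those of $\theta$ lie in $\mathcal C$. By Lemma B.3, $f(a_i,\theta)$ has eventually constant sign. This contradicts alternation. ∎

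### B.3 Proof of Theorem 3.2(1)

We now take $M=\mathbb R$. Let $(\theta_i)$ be any sequence of parameters.

**Step 1: Extraction.** *Every countable set $Y$ of real sequences is non-oscillating along some infinite subset of any given infinite index set.*

A definable relation among members of $Y$ has the form $\varphi(c,\beta_i)$. Here $\varphi$ is a parameter-free formula of $\mathcal S_{\exp}$, $c$ is a real tuple, and $\beta$ is a tuple from $Y$. There are countably many pairs $(\varphi,\beta)$.

For each pair, the sets $\{c:\varphi(c,\beta_i)\}$ have no independent subsequence, since $\varphi$ has finite VC dimension with $c$ as its parameter. By Fact A.4, they converge pointwise along a subsequence. A diagonal extraction over all pairs proves the claim.

**Step 2: Closing under countably many scales.** Let $Y_0$ consist of the coordinates of $(\theta_i)$. We construct increasing countable sets $Y_m$ and decreasing infinite index sets $N_m$. Given $Y_m$, use Step 1 to choose $N_m$ along which it is non-oscillating.

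By Fact A.3 with base field $\mathbb R$, the space $\Gamma(\langle Y_m\rangle)$ is a countable union of finite-dimensional $\mathbb Q$-vector spaces. It is therefore countable. Choose a countable set $D_m$ of real sequences such that every positive $z\in\langle Y_m\rangle$ satisfies $\log z\approx\delta$ along $N_m$, for some $\delta\in D_m$.

Obtain $Y_{m+1}$ by adding to $Y_m$ the sequences
$$\delta,\quad e^{-\delta},\quad e^{\kappa\delta},\quad\Phi(\delta),\quad\{\Phi(\delta)\}\qquad(\delta\in D_m).\tag{B.3}$$
Here $\kappa$ ranges over the exponents of the power gates of $f$. The function $\Phi$ ranges over the finitely many $(B_k)$ normal forms that Lemma B.1 assigns to its chirps.

Choose an infinite index set contained, up to finitely many elements, in every $N_m$. Along it, $Y=\bigcup_mY_m$ is non-oscillating. Every positive $z\in K_0=\langle Y\rangle$ comes from some $\langle Y_m\rangle$. Hence $\log z\approx\delta$ for a $\delta$ such that all the germs (B.3) lie in $K_0$.

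**Step 3: Propagation.** For such $z$ and $\delta$, put $q=ze^{-\delta}$. Then $\log z=\delta+\log q$ and $z^\kappa=e^{\kappa\delta}q^\kappa$, so $K_0$ is closed.

Now consider a chirp of level $k$ and a germ $z\in K_k$. Lemma B.2 and Step 2 give $\ell^{(k+1)}(z)\approx\delta$ for some $\delta\in\bigcup_mD_m$. Therefore $h(|z|)\approx\Phi(\delta)$, which is reducible by (B.3).

Lemma B.3 now applies to $(x,\theta_i)$ for every $x\in\mathbb R^n$. The index set does not depend on $x$, so the classifiers converge everywhere along it. By dominated convergence, the class is relatively compact in $L^1(\mu)$ for every Borel probability measure $\mu$. Fact A.5 completes the proof. ∎

### B.4 Proofs of the Negative Results

Put $H(y)=h(\exp^{(k+1)}y)$. Then
$$f_k(e^a,e^b)=\psi(H(a+b))-c_\psi.$$
Condition $(A_k)$ says that $H(y)=cy+O(\log y)$. Condition $(B_k)$ says that $H(y)=O(y)$.

*Proof of Theorem 3.1(2).* If $y^2H''(y)$ were bounded at infinity, two integrations would give $(A_k)$. By o-minimality, therefore, $y^2|H''(y)|\to\infty$.

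Let $\sigma=\pm1$ be the eventual sign of $H''$, and put $u=|H''|^{-1/2}$. Then $u(y)=o(y)$, so the limit of $u'$ is $0$. For each fixed $R$, it follows that $u(y+su(y))/u(y)\to1$ uniformly for $s\in[0,R]$. Taylor's formula gives, uniformly on that interval,
$$H(y+su(y))=Q_y(s)+o(1),\qquad Q_y(s)=H(y)+H'(y)u(y)s+\tfrac\sigma2s^2.\tag{B.4}$$

Choose $\rho\in(0,1)$ and $m_+,m_-\in\mathbb R/\mathbb Z$ such that $\psi-c_\psi$ has sign $\pm$ within distance $\rho$ of $m_\pm$. Fix $N$, and choose $r_1,\dots,r_N\in(0,1)$ linearly independent over $\mathbb Q$.

By Kronecker's theorem and compactness, there is $T$ such that the points $(\sigma r_js)_{j\le N}$, for $s\in[0,T]$, are $\rho/4$-dense in $(\mathbb R/\mathbb Z)^N$ in the maximum metric. By translation, the same holds on every interval of length $T$.

Put $\Lambda=4/\rho$ and $R=2(T+1)+2\Lambda+1$. Fix $y$ so large that the error in (B.4) is below $\rho/4$, and write $Q=Q_y$. The set where $|Q'|<\Lambda$ is an interval of length $2\Lambda$. Thus $|Q'|\ge\Lambda$ on some interval $[s_0,s_0+T+1]\subseteq[0,R-1]$. Moreover,
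$$Q(r_j+s)=Q(s)+\big[Q(r_j)-Q(0)+\sigma r_js\big].$$

Given signs $\epsilon_1,\dots,\epsilon_N$, choose $s\in[s_0,s_0+T]$ so that the $j$th bracket is within $\rho/4$ of $m_{\epsilon_j}$ modulo $1$, for every $j$. Increase $s$ by at most $1/\Lambda$ to make $Q(s)$ an integer. Each bracket moves by at most $\rho/4$.

Set $a_j=r_ju(y)$ and $b=y+su(y)$. By (B.4), $H(a_j+b)$ is within $3\rho/4$ of $m_{\epsilon_j}$ modulo $1$. Hence $f_k(e^{a_j},e^b)$ has strict sign $\epsilon_j$. The points $e^{a_j}$ do not depend on the signs, so they are shattered. Since $N$ was arbitrary, the VC dimension is infinite. ∎

*Proof of Theorem 3.2(2).* If $(B_k)$ fails, then $|H'|\to\infty$, and $H'$ is eventually monotone. Let $J$ be a bounded interval and $m$ a nonzero integer. Integration by parts gives
$$\Big|\int_Je^{2\pi imH(a+b)}\,da\Big|\le\frac{C}{\min_{a\in J}|H'(a+b)|}\longrightarrow0\qquad(b\to\infty).$$
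By Weyl's criterion, the mean over $a\in J$ of $I(f_k(e^a,e^b)>0)$ tends to
$$p=\big|\{s\in[0,1]:\psi(s)>c_\psi\}\big|\in(0,1).$$

Suppose that the classifiers were totally bounded in $L^1([1,2])$. Along some sequence $b\to\infty$, they would converge in $L^1([0,\log2])$ as functions of $a$. The limit would be $\{0,1\}$-valued and would have mean $p$ on every subinterval, which is impossible. Fact A.5 now shows that $f_k$ is not learnable. ∎

### B.5 Proofs Regarding Architectures

*Proof of Corollary 4.1.* All chirps have level $k$, so both positive assertions follow from Theorems 3.1 and 3.2.

For the converses, observe that $e^A\operatorname{sigmoid}(t-A)\to e^t$ locally uniformly as $A\to\infty$. The factor $e^A$ can be absorbed into the next layer. Using one neuron per layer and the first input coordinate, the MLP therefore approximates $f_k(\cdot,\theta)$ pointwise on $(0,\infty)$, for $\psi=\sin$ and each $\theta>0$.

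If $(A_k)$ fails, the shattering in Section B.4 has strict signs, so it passes to the MLP. If $(B_k)$ fails, then $H$ is eventually strictly monotone, and $f_k(\cdot,\theta)$ has finitely many zeros in $[1,2]$ for large $\theta$. These classifiers consequently lie in the $L^1([1,2]^n)$-closure of the MLP classifiers. By Section B.4, that closure is not totally bounded. ∎

*Proof of Proposition 4.2.* Define the waveform $\tan^2$ to be $0$ at its poles. Put
$$g_0(t)=\tan^2\ell(t),\qquad g_1(t)=\tan^2(\sqrt2\,\ell(t)).$$
These chirps use no exponential, and their phases satisfy $(A_0)$. For nonempty open sets $U_0,U_1\subseteq(0,\infty)$, the set
$$\{t>0:g_0(t)\in U_0,\ g_1(t)\in U_1\}\tag{B.5}$$
is open, and it is nonempty by Kronecker's theorem.

On input $(s_1,\dots,s_L,\xi)$, let the network compute
$$t_0=\theta,\qquad t_j=(1-s_j)g_0(t_{j-1})+s_jg_1(t_{j-1}),$$
and output $t_L-\xi$.

Assign a nonempty open set $U_s\subseteq(0,\infty)$ to each $s\in\{0,1\}^L$. Apply (B.5) from the leaves of the binary tree to its root. This yields a single $\theta$ for which $t_L\in U_s$ on input $s$, simultaneously for all $s$.

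Consider the $m2^L$ inputs with $s\in\{0,1\}^L$ and $\xi\in\{1,\dots,m\}$. Choosing each $U_s$ independently among $(0,1),(1,2),\dots,(m,m+1)$ gives $(m+1)^{2^L}$ distinct labelings. For $m=1$, all $2^L$ inputs are shattered. ∎
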